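# The shoelace TSP: the case of uncoloured eyelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite travelling salesman problem is solved by the criss-cross shoelace tour if the blue–white distances form a Monge matrix ("old shoes") or a relaxed Monge matrix ("very old shoes"). Both structures can be recognised in polynomial time when the colours of the cities are known. We settle the complexity of recognition when the colours are not known. For very old shoes the problem is NP-complete, even for distinct points in the Euclidean plane with integer coordinates written in binary. For old shoes it is strongly NP-complete on general symmetric matrices, but polynomially solvable for distinct points in a Euclidean space of fixed dimension. The reason is that such a set, unless it is collinear, has only polynomially many Monge colourings.

**Keywords:** Bipartite travelling salesman problem, shoelace problem, relaxed Monge matrix, recognition problem, NP-completeness, Euclidean point set.

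## 1 Introduction

An instance of the bipartite travelling salesman problem (BTSP) consists of $k$ blue and $k$ white cities with symmetric distances $c(p,q)$. We write $n=2k$. One looks for a shortest tour on which the colours alternate. This NP-hard problem models pick-and-place robots and container cranes; see [5].

The study of its solvable cases began with shoes. Halton [11] proved that the criss-cross lacing is the shortest one for two parallel rows of equally spaced eyelets. Misiurewicz [15] showed that it suffices for the blue–white distances to form a Monge matrix, which is the case of *old shoes*. Deineko and Woeginger [8] found that a part of the Monge inequalities is enough, which is the case of *very old shoes*. Other solvable cases appear in [5, 10].

Such conditions depend on the numbering of the cities, so each comes with a recognition problem. Polynomial recognition algorithms are known for Monge [3], Supnick [6], symmetric relaxed Monge [1] and Demidenko matrices [4]; see also the survey [2]. The algorithms for the BTSP in [5, 8] assume that the two colour classes are given. The project description that accompanies the preprint of [8] asks whether very old shoes can still be recognised efficiently without this assumption.

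We answer this question, and the same question for old shoes. In the table, the points are distinct and all numbers are written in binary.

| Colours not given | Symmetric matrices | Points in $\mathbb R^d$, fixed $d\ge2$ |
|---|---|---|
| Very old shoes | NP-complete | NP-complete |
| Old shoes | strongly NP-complete | polynomial |

The main result is the upper right entry. Its proof uses exponentially large coordinates, so it does not give strong NP-hardness. The exponent in the lower right entry is a Ramsey number depending on $d$.

The closest earlier hardness result known to us is the NP-completeness of recognising permuted *incomplete* Monge matrices [6]. There the input may leave arbitrary entries unspecified, and no geometry is involved. Our positive result is in the spirit of the fact that a planar Supnick set with at least nine points is collinear [7, 16].

Section 2 states the problems. Section 3 treats very old shoes, and Section 4 treats old shoes.

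## 2 Solvable BTSP cases and their recognition problems

For $u,t$ of one colour and $v,s$ of the other colour, put

$$D(u,t;v,s)=c(u,s)+c(t,v)-c(u,v)-c(t,s).$$

We write $D$ when the four points are clear. Exchanging the pairs $(u,t)$ and $(v,s)$ does not change $D$.

A *lacing* divides the cities into blue cities $b_1,\dots,b_k$ and white cities $w_1,\dots,w_k$. The index of a city is its *level*. A *follower* of $u$ is a city of the same colour and of higher level. The *corners* of the lacing are the pairs

$$\{b_1,w_1\},\qquad \{b_p,w_{p+1}\},\quad \{b_{p+1},w_p\}\qquad(1\le p<k).$$

The corners and $\{b_k,w_k\}$ form the shoelace tour. Consider the inequalities

$$D(u,t;v,s)\ge0\quad\text{for all followers $t$ of $u$ and $s$ of $v$.}\tag{1}$$

The lacing is *Monge* if (1) holds for all $u,v$ of different colours. It is *relaxed Monge* if (1) holds for all corners $\{u,v\}$. The latter condition is the system (10)–(12) in the preprint of [8].

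**Proposition 2.1** (from [8]). *The shoelace tour of a relaxed Monge lacing is optimal for the BTSP with these colours. If the colours are given, then a relaxed Monge lacing can be found, or shown not to exist, in $O(k^4)$ steps.*

We study two problems.

> **Very Old Shoes.** Given $2k$ uncoloured cities and their distances, is there a relaxed Monge lacing?
>
> **Old Shoes.** Given the same data, is there a Monge lacing?

For Euclidean distances, $D$ has the form $\sqrt\alpha+\sqrt\beta-\sqrt\gamma-\sqrt\delta$. By repeated squaring, its sign is determined by the signs of a fixed list of integer polynomials in $\alpha,\beta,\gamma,\delta$. Hence both problems belong to NP, for rational point sets as well as for matrices.

## 3 Recognition of very old shoes

**Theorem 3.1.** *Very Old Shoes is NP-complete for distinct points in the Euclidean plane with integer coordinates written in binary.*

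We build two distant clusters, each made of a large centre surrounded by shells of rapidly growing size. A relaxed Monge lacing is forced to start in the centre of the first cluster and to work outwards. The start forces points on a common line through that centre to have the same colour, and these lines carry the truth values. The outward movement forces every shell to have equally many points of both colours, and this checks the clauses.

### 3.1 The point set

We reduce from *monotone not-all-equal 3-SAT*: given triples of Boolean variables, find an assignment that is constant on no triple. This is NP-complete [14]. Add a fresh variable to every triple, and require that exactly two of the four variables be true. This gives an equivalent instance. Finally, append a last clause $(X_1,\neg X_1,X_2,\neg X_2)$, in which exactly two literals are always true.

Let $\nu$ be the number of variables. Number the literals $2\nu+1,\dots,4\nu$ so that each literal $a$ and its negation $\bar a$ are consecutive. We use four large parameters $\Lambda,E,R,L$, and put

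$$\varepsilon=1/E,\qquad e_a=(1,\varepsilon a),\qquad e=e_{2\nu+1},\qquad g=(1,0).$$

The point set consists of a *left core* and a *right core*, each described in its own coordinates. The right core is placed in the plane by the map $(x,y)\mapsto(L-x,y)$. Thus each core sees the other far away in direction $g$.

A core consists of a *centre* $S_0$ and of *shells* $S_j=R^jT_j$ for $j=1,2,\dots$. The set $T_j$ is the *template* of $S_j$, and $T_0=S_0$. We write $U_j=S_0\cup\dots\cup S_j$.

The left core begins with the *variable templates* $\{e_a,-e_{\bar a}\}$, taken for

$$a=2\nu+1,\ 2\nu+2,\ 2\nu+1,\ 2\nu+3,\ 2\nu+4,\ \dots,\ 4\nu .$$

Note that the first template is repeated in the third position. Next comes one *clause template* for each clause, in order. Name the literals of the clause so that $a_2<a_1<a_4<a_3$. Its template consists of the points $P_i=e_{a_i}/z_i$, where

$$(z_1,z_2,z_3,z_4)=(\Lambda^2+\Lambda+1,\ \Lambda^2+\Lambda,\ \Lambda^2+1,\ \Lambda^2).$$

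The $x$-coordinates of $P_1,\dots,P_4$ are increasing.

The right core has just two shells, both with template $\{e,-e\}$.

Let $M$ be the total number of shell points, and let $h=7M$. The left and right centres are

$$Z=\{(-i,\,i):1\le|i|\le2h\},\qquad Z'=\{(-i,\,h\operatorname{sgn}i):1\le|i|\le2h\},$$

where $i$ is an integer. So $Z$ lies on a line, and $Z'$ consists of two horizontal rows. Two points in the same centre have different $x$-coordinates, and the line through them has slope at most $0$.

Every shell point lies on a *literal line* $\mathbb Re_a$ of its core. We call it *positive* or *negative* according to the sign of its $x$-coordinate. Each literal line that is used contains points of both signs.

### 3.2 Computing the signs

We take $\Lambda$ large, then $E$ large in terms of $\Lambda$, then $R$ large in terms of both, and finally $L$ large in terms of all three. The next lemma makes this choice effective.

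**Lemma 3.2.** *In this order of limits, the sign of each $D$ is eventually constant. Integer values of the parameters at which all these signs are attained can be computed in polynomial time.*

*Proof.* Multiply all coordinates by $Ez_1z_2z_3z_4$. They become integer polynomials in $\Lambda,E,R,L$. By Section 2, the signs of all the $D$, and the distinctness of the points, are determined by the signs of certain other integer polynomials in these parameters. We can compute a polynomially bounded integer $B$ such that each of these polynomials has degree less than $B$, and coefficients whose absolute values sum to less than $2^B$.

The eventual sign of a nonzero polynomial is the sign of its lexicographically leading coefficient, with $L$ most significant. The Kronecker substitution $\Lambda=2^B$, $E=2^{B^2}$, $R=2^{B^3}$, $L=2^{B^4}$ attains this sign. ∎

From now on, all signs are eventual signs. We compute them by three rules.

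**Rule A.** If $u,s$ lie in one core and $t,v$ in the other, then $D=-2L+O(1)$, which is negative.

**Rule B.** For $p,q$ in different cores,

$$c(p,q)=L-x_p-x_q+\frac{(y_p-y_q)^2}{2L}+\frac{(x_p+x_q)(y_p-y_q)^2}{2L^2}+O(L^{-3}).$$

Hence, if $u,t$ lie in one core and $v,s$ in the other, then

$$D=(y_t-y_u)(y_s-y_v)/L+O(L^{-2}).\tag{2}$$

If moreover $y_s=y_v$, then

$$D=(x_s-x_v)\big[(y_u-y_v)^2-(y_t-y_v)^2\big]/(2L^2)+O(L^{-3}).\tag{3}$$

**Rule C.** Fix a core and an index $j\ge0$. Call the points of $U_{j-1}$ *inner*, and call all points outside $U_j$ *outer*. The direction $\hat q$ of an outer point is $q/|q|$ if $q$ is in this core, and is $g$ otherwise.

Suppose that the outer points among $u,t,v,s$ all have the same colour. Then the limit of $D/R^j$, as $L\to\infty$ and then $R\to\infty$, is obtained as follows:

- replace each inner point by the origin;
- replace each point of $S_j$ by its template point;
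- for outer $q$, replace $c(p,q)$ by $-\langle p,\hat q\rangle$.

This holds because $|p-q|=|q|-\langle p,q/|q|\rangle+O(|p|^2/|q|)$, and the terms $|q|$ cancel in $D$. We call the result the *limit at scale $j$*. In formulas for it, the letters denote the replaced points. For example, if $v,s$ are outer and $u,t$ are not, the limit is

$$\langle t-u,\ \hat s-\hat v\rangle.\tag{4}$$

We also need a fact about angles. Let $v$ be a positive shell point, and let $\delta$ be a vector with positive $x$-coordinate and slope at least $\varepsilon(2\nu+1)$. The angle between $\hat v$ and $g$ is less than twice the angle between $\delta$ and $g$, because $4\nu<2(2\nu+1)$ and arctan is subadditive. So $\delta$ is closer in angle to $\hat v$ than to $g$, that is,

$$\langle\delta,\ g-\hat v\rangle<0.\tag{5}$$

### 3.3 From a lacing to a satisfying assignment

Fix a relaxed Monge lacing. Call a set *balanced* if it has equally many blue and white points. Each statement below also holds with the colours exchanged.

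**Lemma 3.3.** *Both centres contain points of both colours.*

*Proof.* Suppose not. We have $k=|Z|+M/2=|Z'|+M/2$. So we may name the colours such that one of the sets "white points of $Z$" and "blue points of $Z'$" is empty, and the other has at most $M/2$ elements. Together with the shell points, they make at most $3M/2$ points.

The corners $\{b_p,w_{p+1}\}$ with $p\le2M$ are disjoint. Hence one of them has $u=b_p\in Z$ and $v=w_{p+1}\in Z'$. All but at most $3M$ points of $Z$ are followers of $u$, and all but at most $3M$ points of $Z'$ are followers of $v$. By the symmetry of (2) and (3), assume $y_v=h$.

There is a follower $s$ of $v$ in the lower row. By (2), every follower of $u$ in $Z$ lies below $u$. Thus $y_u\ge2h-3M$, which gives $4M\le y_u-h\le7M$.

Now take a follower $s$ of $v$ in the upper row. The point $u$ has a follower $t\in Z$ with $h\le y_t\le h+3M$, and another with $y_t<0$. The bracket in (3) is positive for the first and negative for the second. One of them violates (1). ∎

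**Lemma 3.4.** *The points $b_1,w_1$ lie in the same centre. In the core of this centre, all points on a literal line have the same colour.*

*Proof.* Let $\{u,v\}=\{b_1,w_1\}$. Every other point is a follower of $u$ or of $v$. By Lemma 3.3, we can choose $s$ in the centre of the core of $u$, and $t$ in the other centre. By Rule A, $u$ and $v$ lie in the same core.

Suppose that they are not both in its centre. Name them so that $v\in S_j$ with $j\ge1$, and either $u\in U_{j-1}$, or $u\in S_j$ and $x_u<x_v$. With $s,t$ chosen as above, the limit at scale $j$ is $|u|-|u-v|-x_v$.

If $u$ is inner, this equals $-|v|-x_v<0$. Otherwise, as $\varepsilon\to0$, it tends to $-2$ in a two-point shell and to $2(x_u-x_v)<0$ in a clause shell. Each case contradicts (1).

Now suppose that a literal line in this core has points of both colours. Then it has points $t,s$ of different colours and different signs, so $c(t,s)=|t|+|s|$. As $R\to\infty$,

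$$D\to\langle v-u,\hat s\rangle-|v-u|.$$

This is negative, since $\hat s$ has positive slope and $v-u$ does not. ∎

We call the core containing $b_1$ and $w_1$ the *home core*, and the other one the *far core*. For the rest of this subsection, $S_j$ and $U_j$ refer to the home core.

**Lemma 3.5.** *Let $U_j$ have $\beta$ blue and $\omega$ white points. Then $b_p\in U_j$ for $p\le\min(\beta,\omega+1)$, and $w_p\in U_j$ for $p\le\min(\omega,\beta+1)$.*

*Proof.* We use induction on $p$; the case $p=1$ is Lemma 3.4. Let $2\le p\le\min(\beta,\omega+1)$. By induction, all points of level less than $p$ lie in $U_j$.

Suppose that $v=b_p\notin U_j$, and put $u=w_{p-1}$. Then $v$ has a follower $s\in U_j$, and $u$ has a follower $t$ in the far centre. If $v$ is in the far core, Rule A gives $D<0$. If $v\in S_i$ with $i>j$, the limit at scale $i$ is $-|v|-x_v<0$. So $b_p\in U_j$. The proof for $w_p$ is symmetric. ∎

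**Lemma 3.6.** *Let $S_j$ be a two-point shell, and let $U_{j-1}$ have at least as many blue as white points. Then $S_j$ contains a white point.*

*Proof.* Suppose that $S_j$ is blue, and let $m\ge1$ be the number of white points in $U_{j-1}$. Put $u=b_m$ and $v=w_{m+1}$. By Lemma 3.5, the first $m$ levels lie in $U_{j-1}$. So $v\notin U_j$, and both points of $S_j$ are followers of $u$.

Suppose that $v$ is in the home core. Take $s$ white in the far centre, and take $t\in S_j$ with the same sign as $v$. By (4), the limit at scale $j$ is $\langle t,g-\hat v\rangle$. For positive $v$, this is negative by (5). For negative $v$, it is negative because $\langle t,g\rangle<0<\langle t,\hat v\rangle$.

Suppose that $v$ is in the far core. Lemma 3.5, applied to the whole home core, shows that this core has only $m$ white points. The far core therefore has $k-m\ge(n-|U_{j-1}|)/2>2h$ white points. At most $2h$ of them share a $y$-coordinate, so $v$ has a follower $s$ there with $y_s\ne y_v$. One point of $S_j$ lies above $u$ and the other lies below $u$. By (2), one of them violates (1). ∎

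**Lemma 3.7.** *The home core is the left core. Its centre and all its variable shells are balanced.*

*Proof.* Suppose that $S_0$ has $m$ white points and at least $m+2$ blue points. By Lemma 3.6, $S_1$ contains a white point. We claim that one of $w_{m+1},w_{m+2}$ is a positive shell point $v$ that has a negative follower on its own literal line.

- If the line through $e$ is white, take $v=Re$ and the follower $-R^2e$. The set $U_1$ has at most $m+2$ white points, so Lemma 3.5 proves the claim.
- Otherwise we are in the left core, and the line through $e'=e_{2\nu+2}$ is white. Take $v=R^2e'$ and the follower $-R^3e'$. The set $U_2$ has exactly $m+2$ white points, and Lemma 3.5 applies again.

Let $u\in\{b_m,b_{m+1}\}$ be the blue point one level below $v$. By Lemma 3.5, $u$ lies in $S_0$ and has a follower $t\in S_0$. Put $\delta=t-u$. We use (4) at scale $0$ twice, once with the negative follower of $v$ and once with a follower in the far centre. This gives

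$$\langle\delta,\hat v\rangle\le0\qquad\text{and}\qquad\langle\delta,\hat v\rangle\le x_\delta.$$

If $x_\delta>0$, the first inequality fails for small $\varepsilon$. If $x_\delta<0$, then $y_\delta\ge0$ and the second one fails. As $|S_0|$ is even, $S_0$ must be balanced.

By Lemma 3.6 and induction, every two-point shell of the home core is balanced. In the right core, the shell $\{Re,-Re\}$ would then contradict Lemma 3.4. ∎

Call a literal true if its line is blue. By Lemmas 3.4 and 3.7, the literals $a$ and $\bar a$ get opposite values, so we have a truth assignment. In particular, the last clause shell is balanced. The next lemma shows that the assignment is satisfying.

**Lemma 3.8.** *Every clause shell is balanced.*

*Proof.* Let $S_j$ be the first unbalanced one, say with at least three blue points. Let $U_{j-1}$ have $p$ points of each colour, and let $U_j$ have $m\in\{p,p+1\}$ white points. Put $u=b_m$ and $v=w_{m+1}$, and let $s\in Z'$ be white.

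The last shell contains a white point. So Lemma 3.5, applied to $U_j$ and to the whole left core, shows that $v$ lies in a later clause shell. Thus $v$ is positive, and $s$ is a follower of $v$.

If $m=p$, then $u$ is inner and every $t\in S_j$ is a follower of $u$. Now (4) and (5) give $D<0$.

If $m=p+1$, then $u\in S_j$ by Lemma 3.5, and the other blue points $t\in S_j$ are its followers. The limit of $D(u,t;w_p,s)$ at scale $j$ is $(|t|+x_t)-(|u|+x_u)$. As $\{u,w_p\}$ is a corner, this forces $x_t>x_u$.

So in the template, $u$ is the leftmost of three blue points. Hence $u\in\{P_1,P_2\}$, and we may choose $t\in\{P_3,P_4\}$. Since $a_3,a_4>a_1,a_2$, the slope of $t-u$ exceeds the slope of $t$. Again (4) and (5) give $D(u,t;v,s)<0$. ∎

### 3.4 From a satisfying assignment to a lacing

**Lemma 3.9.** *If the formula has a satisfying assignment, then there is a relaxed Monge lacing. Moreover, its inequalities (1) are strict unless all four points lie in $Z$.*

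*Proof.* The levels pass through $Z$, the left shells in increasing order, the two right shells in decreasing order, and $Z'$. Each of these *blocks* will be balanced and will fill consecutive levels.

In $Z$, the point $(-i,i)$ has level $|i|$ and is blue exactly when $i>0$. In the left shells, the lines of true literals are blue and the other lines are white. Within a clause shell, each colour is numbered by increasing $x$-coordinate.

In the right core, $R^2e$ and $-Re$ are blue, while $-R^2e$ and $Re$ are white. The upper row of $Z'$ is blue and the lower row is white. The corners form two strands, one through $Re$ and one through $-Re$, and we extend them into $Z'$ level by level. The first strand always takes the unnumbered point with largest $x$-coordinate in the row of the required colour. The second strand takes the one with smallest $x$-coordinate.

Let $\{u,v\}$ be a corner, where the level of $v$ is at least that of $u$. Let $t,s$ be followers of $u,v$. They lie in the block of $v$ or in later blocks.

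*Case 1: $v$ lies in a left block $S_j$, and both $t$ and $s$ lie in later blocks.* Let $\theta$ be the angle between $t$ and $s$ at the left origin. These points have different colours, so they are not on a common literal line. Hence $\theta$ stays bounded away from $\pi$ as $R$ and $L$ grow. We have

$$D\ge|t|+|s|-|t-s|-2|u|-2|v|\ge\tfrac12\min(|t|,|s|)(1+\cos\theta)-2|u|-2|v|.$$

The first term on the right is $\Omega(R^{j+1})$ and the others are $O(R^j)$. So $D>0$.

In Cases 2–4 we may now assume that $t$ or $s$ lies in the block of $v$.

*Case 2: $v\in Z$.* If $t\in Z$, then $u$ lies between $t$ and $v$. Hence $D=c(u,s)+c(u,t)-c(t,s)\ge0$, strictly unless $s\in Z$. The case $s\in Z$ is symmetric.

*Case 3: $v$ lies in a variable shell $S_j$.* Then $t$ is the other point of $S_j$, the point $u$ is inner, and $s$ is outer. The limit at scale $j$ is $|t-v|-|v|+\langle t,\hat s\rangle$.

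If $t$ and $\hat s$ have $x$-coordinates of the same sign, this tends to $2$ as $\varepsilon\to0$. Otherwise let $t=\pm e_a$ and $v=\mp e_{\bar a}$, and let $\varepsilon a'$ be the slope of $\hat s$. The integer $a'$ differs from $a$, because $s$ and $t$ have different colours. The limit equals

$$\varepsilon^2\left(\tfrac12(a'-a)^2-\tfrac14(\bar a-a)^2\right)+O(\varepsilon^4)>0.$$

*Case 4: $v$ lies in a clause shell $S_j$.* All outer shell points are positive. Assign $x=\infty$ to an outer point. Then $x_u<x_t$, $x_v<x_s$ and $x_u<x_s$. As $\varepsilon\to0$, the limit at scale $j$ tends to twice the length of $[x_u,x_t]\cap[x_v,x_s]$. This is positive unless $x_u<x_t<x_v<x_s$, which we now assume.

Write each template point as $p=e_{a_p}/z_p$. For an outer point $q$, put $z_q=0$ and let $\varepsilon a_q$ be the slope of $\hat q$. For $x_p<x_q$, expansion in $\varepsilon$ gives

$$c(p,q)=|q|-|p|+\tfrac12\varepsilon^2\psi(p,q)+O(\varepsilon^4),\qquad\psi(p,q)=\frac{(a_p-a_q)^2}{z_p-z_q}.$$

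Here $|q|$ is omitted if $q$ is outer, and $\psi(p,q)=0$ if $p$ is the origin. So it suffices to show that

$$\Psi=\psi(u,s)+\psi(t,v)-\psi(u,v)-\psi(t,s)$$

is positive. By the choice of the $z_i$:

- $\psi(P_1,P_2)\ge1$ and $\psi(P_3,P_4)\ge1$;
- $\psi(P_i,P_l)=(a_i-a_l)^2/\Lambda+O(\Lambda^{-2})$ for $i\le2<l$;
- $\psi(P_i,q)=O(\Lambda^{-2})$ for outer $q$.

If $P_1$ and $P_2$ have different colours, the two levels are $\{P_1,P_2\}$ and $\{P_3,P_4\}$. Since $x_t<x_v$, the points $t,v$ form one of these levels. Thus $\Psi\ge1-O(1/\Lambda)$.

Otherwise the two levels are $\{P_1,P_3\}$ and $\{P_2,P_4\}$, and there are two possibilities. If $v=P_3$, then $u$ is inner, $t=P_i$ with $i\le2$, and $s$ is $P_4$ or outer. This gives

$$\Lambda\Psi\ge(a_3-a_i)^2-(a_4-a_i)^2-O(1/\Lambda)>0.$$

If $v=P_4$, then $u=P_1$, $t=P_2$, and $s$ is outer. This gives

$$\Lambda\Psi=(a_4-a_2)^2-(a_4-a_1)^2+O(1/\Lambda)>0.$$

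Both conclusions use $a_2<a_1<a_4<a_3$.

*Case 5: $v$ lies in a right shell.* At the scale of this shell, $u$ is outer, $s$ is inner, and $t$ is inner or equals $-v$. Either way the limit is $|v|+\langle v,\hat u\rangle$. It is positive, since $\hat u=g$ for the second shell and $\hat u=v/|v|$ for the first.

*Case 6: $v\in Z'$.* Suppose first that $u=\pm Re$. Then $s-v=\mp\lambda g$ with $\lambda>0$. As $\varepsilon\to0$, the limit at scale $0$ tends to $\lambda+c(t,v)-c(t,s)$. This is positive because $t$ lies in the other row.

Suppose finally that $u\in Z'$. The points $u,v$ are on the same strand, so $t-u$ and $s-v$ point the same way. Hence $us$ and $tv$ are the diagonals of a trapezoid, and $D>0$. ∎

Lemmas 3.2, 3.8 and 3.9 prove Theorem 3.1.

**Corollary 3.10.** *Very Old Shoes is NP-complete for symmetric integer matrices. If the Exponential Time Hypothesis holds, then neither this version nor the planar one can be solved in time $2^{o(n)}$ times a polynomial in the input length.*

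*Proof.* Let $H$ be the diameter of our integer point set. Each $D$ is an algebraic integer of degree at most 16 whose conjugates have absolute value at most $4H$. So $D\ne0$ implies $|D|\ge(4H)^{-15}$.

Take an integer $K>8(4H)^{15}$, and replace $c$ by $\lfloor Kc/\sqrt2\rfloor$. This preserves all nonzero signs. It also preserves the equalities within $Z$, where $c/\sqrt2$ is an integer. By Lemma 3.9, the answer is unchanged.

The number $n$ is linear in the number of variables and clauses. The standard reductions from 3-SAT to monotone not-all-equal 3-SAT are also linear, so the second claim follows from [12]. ∎

For comparison, applying Proposition 2.1 to every colouring solves the problem in time $2^n$ times a polynomial.

## 4 Recognition of old shoes

A two-colouring, not necessarily balanced, is *Monge* if its classes can be ordered so that (1) holds for all $u,v$ of different colours. In that case, for any two cities $v,s$ of one colour,

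$$c(\cdot,v)-c(\cdot,s)\ \text{ is monotone along the other class.}\tag{6}$$

The restriction of a Monge colouring to a subset is again Monge.

A given colouring can be tested in polynomial time (see [3]), using only signs of $D$. Try all candidates $v,s$ for the first and last white city, and sort the blue cities by (6). Then sort the white cities by means of the first and last blue city, and check the result. Ties do no harm: for the correct $v,s$, tied rows or columns differ by a constant.

**Theorem 4.1.** *Old Shoes is strongly NP-complete for symmetric integer matrices.*

*Proof.* We reduce from monotone not-all-equal 3-SAT, after adding two unused variables. Create a group of three cities $p_i,p_i',q_i$ for each variable $i$, and a group of two cities $x,y$ for each clause. Let $G$ be the number of these cities. Add $F=3G+14$ *padding* cities, each forming its own group.

Assign the positions $\pi=1,2,\dots$ to the groups. The unused variables come first and last, and the padding cities are consecutive. Let

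$$c(\alpha,\beta)=3(\pi_\alpha-\pi_\beta)^2+\eta(\alpha,\beta),$$

where the symmetric function $\eta$ is zero except in the following cases:

- $\eta(q_i,\beta)=\pi_\beta\bmod3$ for every padding city $\beta$;
- $\eta(p_i',x)=\eta(p_j',y)=\eta(q_l,x)=1$ for every clause $(i,j,l)$, where $x,y$ are its cities.

All entries are $O(n^2)$. Since $0\le\eta\le2$, the sign of $D$ is that of $(\pi_t-\pi_u)(\pi_s-\pi_v)$ whenever this product is nonzero.

Suppose that there is a Monge lacing. Each colour occurs on at least $(F-G)/2=G+7$ padding cities. By the sign rule, both classes are sorted by position, possibly after reversing both orders.

On the padding cities, $c(\cdot,q_i)-c(\cdot,p_i)$ equals $\pi\bmod3$, and the same holds with $p_i'$. A monotone subsequence of these $F$ residues has at most $F/3+2<G+7$ terms. By (6), the colour of $q_i$ differs from that of $p_i$ and $p_i'$. In particular, both colours occur at the first and at the last position.

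For a clause $(i,j,l)$, the differences

$$c(\cdot,p_i')-c(\cdot,p_i),\qquad c(\cdot,p_j')-c(\cdot,p_j),\qquad c(\cdot,x)-c(\cdot,y)\tag{7}$$

vanish at these two positions. If the two cities defining such a difference have the same colour, then by (6) it vanishes on the whole other class. So $x$ has the colour of $p_i$, and $y$ has the colour of $p_j$. If these colours agree, then $q_l$ shares their colour and $p_l$ does not. Hence the colours of the $p_i$ form a satisfying assignment.

Conversely, take a satisfying assignment. Colour $p_i$, $p_i'$ and the clause cities that represent $i$ by the value of $i$, and give $q_i$ the other colour. Use the padding to balance the classes, and sort both classes by position. For two cities with the same colour and position, the difference (7) vanishes on the other class, so $D=0$. All remaining inequalities follow from the sign rule. ∎

In fixed dimension the picture changes. In the plane, the following auxiliary lemma is a consequence of the Erdős–Szekeres theorem [9] and the quadrangle inequality behind Kalmanson's conditions [13]. We adapt that Ramsey argument.

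**Lemma 4.2.** *For every $d\ge2$ there is a number $r_d$ such that any $r_d$ points in $\mathbb R^d$ include eight points $q_1,\dots,q_8$ with one of two properties:*

*(a) they are collinear;*

*(b) $D(u,t;v,s)<0$ whenever $u,t,v,s$ are four of them in cyclic order.*

*Proof.* Put $[pqr]=(q-p)\wedge(r-q)$. This bivector is invariant under cyclic shifts of $p,q,r$ and is affine in each point. Partition the unit sphere of bivectors into finitely many cells of angular diameter less than $\pi/2$.

Number the points. Label each increasing triple by the cell containing the direction of its bivector, with a special label for collinear triples. By Ramsey's theorem, for large $r_d$ there are eight points whose triples all have the same label. The special label gives (a).

Otherwise let $u,t,v,s$ be in cyclic order. Then $[utv]$, $[uts]$, $[uvs]$ and $[tvs]$ have pairwise positive inner products. For $\sigma,\tau\in[0,1]$, put $p=u+\sigma(t-u)$ and $q=v+\tau(s-v)$. The bivector $[utq]$ is a convex combination of the first two, and $[pvs]$ is a convex combination of the last two. Hence $p\ne q$, and

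$$\frac{\partial^2|q-p|}{\partial\sigma\,\partial\tau}=\frac{\langle(t-u)\wedge(q-p),\ (q-p)\wedge(s-v)\rangle}{|q-p|^3}=\frac{\langle[utq],[pvs]\rangle}{|q-p|^3}>0.$$

The integral of the left side over the unit square is $-D$. ∎

**Theorem 4.3.** *Fix $d\ge2$. A set of $n$ distinct points in $\mathbb R^d$ that is not collinear has $O(n^{r_d-1})$ Monge colourings. If the coordinates are rational, these colourings can be listed in polynomial time. Consequently, Old Shoes is polynomially solvable for distinct rational points in $\mathbb R^d$.*

*Proof.* Choose a set $Q$ of three non-collinear points, and fix one of its eight colourings. Let $\mathcal F$ be the family of Monge colourings that extend it. A set is *shattered* if $\mathcal F$ induces every colouring on it. We show that no set of $r_d$ points is shattered. Such a set would contain eight points as in Lemma 4.2.

In case (a), number the points along their line, and take $x\in Q$ off this line. Colour them alternately, so that $q_2,q_4,q_6$ have the colour of $x$. The function $c(\cdot,q_2)-c(\cdot,q_6)$ is strictly increasing along $q_1,q_3,q_5,q_7$. By (6), these four points must be ordered in this way or in reverse. But $c(\cdot,x)-c(\cdot,q_4)$ strictly increases from $q_1$ to $q_3$ and strictly decreases from $q_5$ to $q_7$. This contradicts (6).

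In case (b), again colour the points alternately, and read indices modulo 8. Call $i$ *rising* if $q_i$ precedes $q_{i+2}$ in their class. For $j\in\{i+3,i+5\}$ we have $D(q_i,q_{i+2};q_j,q_{j+2})<0$, so exactly one of $i$ and $j$ is rising. Therefore $j$ is rising if and only if $j+2$ is. This produces a cycle in the order of a class, which is impossible.

By the Sauer–Shelah lemma [17, 18], a family of two-colourings of $n$ points that shatters no $r$-element set has at most $\sum_{i<r}\binom ni$ members. This proves the bound.

To list the colourings, start with $Q$ and insert the other points one at a time. Extend each listed colouring in both ways, and keep the extensions that are Monge. No colouring is lost, because restrictions of Monge colourings are Monge. Every intermediate list obeys the same bound.

For a non-collinear set, Old Shoes is decided by searching the final list for a balanced colouring. For a collinear set, every colouring is Monge when ordered along the line. ∎

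## 5 Conclusion

Unless P = NP, the colours cannot be dispensed with in the recognition algorithm of [8], even for points in the plane. For Misiurewicz's stronger condition they can be dispensed with in every fixed dimension, but not for general matrices. So the step from old to very old shoes keeps recognition polynomial for coloured points, and makes it NP-complete for uncoloured points in the plane.

We have not determined whether Very Old Shoes stays hard for planar points with polynomially bounded coordinates, or for rectilinear distances. It would also be interesting to find the true maximum number of Monge colourings of a non-collinear planar set. Convex polygons give about $n^2$ of them, far below the bound of Theorem 4.3.
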